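# Quadratic-Form Permutation Tests Are Asymptotically Complete for Local Gaussian Mean Shifts under Unknown Normal-Mixture Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-sample mean problem in any dimension. The common error law is an unknown mixture of normal distributions, the groups have comparable sizes, and power is averaged over a given local Gaussian law for the mean difference. For every prior on these error laws, we show that the log Bayes factor is a quadratic form in the group labels, up to an error that vanishes with the sample size $n$ at a rate free of the dimension and the prior. Consequently, every test is asymptotically matched in power, at all these error laws at once and with the same type I error, by a randomized test that compares group means of features computed without the labels. When the signal is spread over many directions, we give the optimal form and its power explicitly. We also construct an exact test that asymptotically matches the best of $N$ given permutation tests whenever $\log N=o(\sqrt n)$. This range cannot be enlarged in general, even for Gaussian errors.

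## 1 Introduction

Consider two independent samples in $\mathbb R^p$, of sizes $n_1$ and $n_2$, whose distributions differ only in their locations $\mu_1$ and $\mu_2$. The problem is to test
$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .$$
Write $n=n_1+n_2$ and $n_0=n_1n_2/n$. Hotelling's statistic is undefined for $p>n-2$, and most of its replacements are again quadratic in $\bar X_1-\bar X_2$. Bai and Saranadasa (1996) and Chen and Qin (2010) weight the coordinates equally, while Srivastava and Du (2008) divide by the sample variances. Starting from a Gaussian Bayes factor, He, Xu and Zhou (2025) arrived at
$$n_0(\bar X_1-\bar X_2)^\top\{\operatorname{diag}(S_n)+kI_p\}^{-1}(\bar X_1-\bar X_2),\tag{1}$$
where $S_n$ is the pooled covariance matrix. They leave open the Bayes factor for non-Gaussian errors. Their simulations also show that the power depends on $k$, and that the best test changes with the error law. Two questions follow. Is anything lost by using a quadratic form? And can the data select the best test without a loss of power?

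Existing optimality results for large $p$ mostly concern a restricted class of tests or of error laws. Li et al. (2020) optimize a ridge parameter, and Robinson and Latimer (2025) optimize over spectral shrinkage rules. Wang (2026) shows that one quadratic form attains the known-covariance maximin power in Gaussian spiked models of small enough rank. Classical adaptation (Bickel 1982) relies on consistent estimation of the score, which is generally impossible here.

Among permutation tests, the best average power comes from ranking the labelings by their marginal likelihood (Lehmann and Stein 1949). For an infinitesimal signal, a Taylor expansion reduces this ranking to a quadratic form. Goeman et al. (2006) made such an expansion for regression. The closest result we know is in *A Foundation Model for Two-Sample Testing* (2026), where the matrix of the form is a posterior moment given the pooled sample. These expansions do not cover signals with nontrivial limiting power. There the Bayes factor is a mixture of likelihood ratios over a posterior that need not concentrate.

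On the second question, Biggs et al. (2023) observe that features learned from the unlabeled sample preserve the level of a permutation test. Aggregation by multiple testing (Schrab et al. 2023) also adapts to the type of signal, but guarantees only the power of each candidate at a reduced level.

We answer both questions for normal-mixture errors and a given local Gaussian law of the mean difference, with no relation between $p$ and $n$. Every log Bayes factor is asymptotically a quadratic form in the labels, and tests based on such forms are asymptotically complete. Selection among $N$ permutation tests is asymptotically free if $\log N=o(\sqrt n)$, and not in general otherwise. The error law need not be estimable. The proofs add an artificial mean difference along random labels, which is almost invisible once those labels are forgotten.

Section 2 derives the form of the Bayes factor. Section 3 treats completeness, power and selection, and Section 4 discusses the scope of the results. The assumptions are collected in Appendix A and the proofs in Appendix B.

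## 2 The Bayes factor for the two-sample mean problem

List the observations in uniformly random order as the rows $X_1,\dots,X_n$ of a matrix $X$, and let $u$ indicate the first sample. Thus $X$ is the unlabeled sample, and $u$ is uniform on $\mathcal U=\{u\in\{0,1\}^n:\sum_iu_i=n_1\}$. With $\lambda=n_1/n$, put
$$d(u)=(u-\lambda\mathbf 1)/\sqrt{n_0},\qquad u\in\{0,1\}^n .$$
On $\mathcal U$ this is a unit vector, and $X^\top d(u)=\sqrt{n_0}(\bar X_1-\bar X_2)$. The model is
$$X=Z+d(u)\xi^\top,\qquad \xi=\sqrt{n_0}(\mu_1-\mu_2),\tag{2}$$
where $Z,u,\xi$ are independent and the rows of $Z$ are i.i.d. from an unknown law $F$, which absorbs the common location.

Under $H_1$ we take $\xi\sim N_p(0,\Omega)$ for a given $\Omega\succeq0$. The error law is
$$F=\int N_p(a,\Sigma)\,G(da,d\Sigma),\qquad \int\|\Omega^{1/2}\Sigma^{-1}\Omega^{1/2}\|_F^4\,dG\le B^4,\tag{3}$$
and $\mathcal G$ denotes the set of these mixing laws $G$. The bound in (3) says that the alternative is local.

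For example, $\Omega=p^{-1/2}I_p$ gives the usual scale $\|\mu_1-\mu_2\|^2\approx\sqrt p/n_0$. For a suitable $B$ free of $p$, (3) then holds for normal errors, multivariate $t$ errors and linear transforms of independent $t$ variables, provided the scatter matrices have eigenvalues bounded below. It continues to hold after adding any independent random vector to the error.

Let $\pi$ be any prior on $\mathcal G$, used under both hypotheses, and let $P$ be the marginal law of $Z$. For $d,h\in\mathbb R^n$ and independent $\xi,\xi'\sim N_p(0,\Omega)$, let $L_d$ and $L_{d,h}$ be the $P$-densities of $Z+d\xi^\top$ and $Z+d\xi^\top+h\xi'^\top$. The Bayes factor is
$$\mathrm{BF}_{10}=L_{d(u)}(X).$$

We write $E_0$ for expectation with $X\sim P$, independent of all labels. Positive constants $C,c,\gamma$ depend only on $B$ and on the balance constant $\lambda_0$ of Assumption 1. A vector $d$ is *flat* if $\max_i|d_i|\le2n_0^{-1/2}$. *Bernoulli labels* have i.i.d. Bernoulli$(\lambda)$ entries.

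The first lemma says that the evidence for two unrelated contrasts adds up, although both depend on the same unknown $F$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $d$ be flat, and let $h$ be a random flat vector with independent centered entries, independent of $X$. Then*
$$E_0\min\{1,(\log L_{d,h}-\log L_d-\log L_h)^2\}\le Cn^{-1/5}.$$

Because the signal is Gaussian, $L_{d,h}$ is unchanged when $(d,h)$ is replaced by $(d+h,d-h)/\sqrt2$. Lemma 1 therefore yields an approximate parallelogram identity. The next lemma, a discrete and stable relative of Gleason's (1957) theorem on frame functions, shows that only quadratics satisfy it.

**Lemma 2.** *Let $u,v$ be independent Bernoulli labels. For $f:\{0,1\}^n\to\mathbb R$, let $f_{\le2}$ be its $L^2$ projection on the polynomials of degree at most two. For all functions $g_1,g_2$,*
$$\lambda(1-\lambda)\,E\{f(u)-f_{\le2}(u)\}^2\le E\{f(u)+f(v)-g_1(u+v)-g_2(u-v)\}^2 .$$

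The two lemmas are proved in Sections B.2 and B.3. They lead to the main result, proved in Section B.4.

**Theorem 3.** *Under Assumptions 1 and 2, for every $p$ and every prior on $\mathcal G$, there is a symmetric $n\times n$ matrix $A(X)$, depending only on the unlabeled sample, such that*
$$E_0\min\big[1,\{\log \mathrm{BF}_{10}-d(u)^\top A(X)d(u)\}^2\big]\le Cn^{-1/5}.$$
*Under the marginal law of $H_1$, the same expectation is at most $Cn^{-c}$.*

## 3 Test statistic

A test is a measurable function $\phi(X,u)\in[0,1]$. Its power $\beta_\phi$ is its expectation under $H_1$ at a fixed error law. Its conditional level $\alpha_\phi(X)$ is the average of $\phi(X,\cdot)$ over $\mathcal U$, so its type I error is $E\alpha_\phi(Z)$. It is a *permutation test of level $\alpha$* if $\alpha_\phi\equiv\alpha$.

A *quadratic-form test* chooses a matrix $A$ from $X$ alone, possibly at random, and rejects for large $d(u)^\top Ad(u)$. The critical value comes from the permutation distribution, with randomization at ties.

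Adding a multiple of $I_n$ to $A$ does not change the test, so we may take $A=\Psi\Psi^\top$. The statistic is then
$$d(u)^\top Ad(u)=n_0\|\bar\Psi_1-\bar\Psi_2\|^2,$$
where $\bar\Psi_1,\bar\Psi_2$ are the group means of the rows of $\Psi$. This is the Bai–Saranadasa distance for features computed without the labels. Equivalently, it is a kernel two-sample statistic with an unsupervised kernel.

### 3.1 Completeness of quadratic forms

Given $X$, a general test has $\binom n{n_1}$ free values, while a quadratic form has at most $n(n+1)/2$. Asymptotically, the extra freedom is of no use.

**Theorem 4.** *Under Assumptions 1 and 2, for every test $\phi$ there is a quadratic-form test $\psi$ with $\alpha_\psi=\alpha_\phi$ and*
$$\beta_\psi(G)\ge\beta_\phi(G)-Cn^{-c}\qquad\text{for all }G\in\mathcal G .$$
*In particular, $\psi$ and $\phi$ have the same type I error under every error law.*

The proof is in Section B.5. No prior on the error law appears in the statement. The competitor $\phi$ may use ranks, random projections, a maximum over coordinates, or a classifier trained on the labels.

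### 3.2 Closed form and asymptotic power

Assumption 3 requires that no single direction dominate the signal, and defines a subclass $\mathcal G_0\subset\mathcal G$. Let $f_G$ be the error density. For $i\ne j$, define the posterior mean under $H_0$
$$\Gamma_{ij}=E_0\{\nabla\log f_G(X_i)^\top\,\Omega\,\nabla\log f_G(X_j)\mid X\},$$
and set
$$T=\frac12\sum_{i\ne j}\Gamma_{ij}d_i(u)d_j(u),\qquad \sigma^2=\frac1{2n^2}\sum_{i\ne j}\Gamma_{ij}^2 .$$
Let $\mathrm{BF}_{10}(t)$ be the Bayes factor for the signal law $N_p(0,t\Omega)$, and let $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 5.** *Suppose Assumptions 1–3 hold and $n\to\infty$. For any sequence of priors on $\mathcal G_0$, parts 1 and 2 hold uniformly in $t\in[0,1]$.*

1. *Under $H_0$, $\log\mathrm{BF}_{10}(t)=tT-t^2\sigma^2/2+o_P(1)$.*
2. *The level-$\alpha$ permutation test based on $T$ has prior-averaged power $E_0\Phi(t\sigma-z_{1-\alpha})+o(1)$. No level-$\alpha$ permutation test exceeds this by more than $o(1)$.*
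3. *On $\mathcal G_0$, Theorem 4 holds with one $\psi$ for all $t\in[0,1]$, with $o(1)$ in place of $Cn^{-c}$.*

The proof is in Section B.6. For Gaussian errors $N_p(a,\Sigma)$, the entry $\Gamma_{ij}$ is the posterior mean of $(X_i-a)^\top\Sigma^{-1}\Omega\Sigma^{-1}(X_j-a)$, so $T$ is a weighted statistic of Chen–Qin type. For other errors only the scores change.

### 3.3 The choice of $k$ and of the test

Let $\phi_1,\dots,\phi_N$, $N\ge2$, be permutation tests of level $\alpha$. They might be the permutation versions of (1) on a grid of $k$, together with those of its competitors. In this subsection $F$ is arbitrary, and under $H_1$ the signal $\xi$ has any given law $\nu$. Fix an integer $m\ge1$ and proceed as follows.

1. Draw $v_1,\dots,v_m$ uniformly from $\mathcal U$ and $\xi_1,\dots,\xi_m$ from $\nu$, all independently. Form $X^+=X+\sum_{l}d(v_l)\xi_l^\top$.
2. Compute $r_{lj}=\phi_j(X^+,v_l)$, the success of test $j$ on the $l$th artificial signal.
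3. For each $l\le m$, define probabilities $w_{lj}\propto\exp(\tau\sum_{i<l}r_{ij})$ over $j$, where $\tau=\sqrt{8\log N/m}$.
4. Reject with probability $\psi=m^{-1}\sum_{l,j}w_{lj}\,\phi_j(X^+,u)$.

Adding known signals to real data is a familiar way to compare methods (see, for example, Gerard 2020). Here the artificial signals stay in the data when the real labels are tested, which makes the real signal exchangeable with them.

Let $\eta(F)$ be the total variation distance between the laws of the unlabeled sample $X$ under $H_0$ and $H_1$.

**Theorem 6.** *The test $\psi$ is a permutation test of level $\alpha$. For every $F$ and $\nu$,*
$$\beta_\psi(F)\ge\max_j\beta_{\phi_j}(F)-m\,\eta(F)-\sqrt{\log N/(2m)} .$$
*Moreover, $\eta(F)\le Cn^{-1/2}$ in each of the following cases.*

1. *Assumptions 1 and 2 hold.*
2. *$F$ is any law convolved with $N_p(0,\Sigma)$, and $E\exp|\xi^\top\Sigma^{-1}\xi'|\le B$ for independent $\xi,\xi'\sim\nu$.*

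*In these cases, $m=\lceil(n\log N)^{1/3}\rceil$ gives a loss of power of at most $C(\log N/\sqrt n)^{1/3}$.*

The proof is in Section B.7. Case 2 allows sparse signal laws. Applying Theorem 4 to $\psi$ gives the following.

**Corollary 7.** *Under Assumptions 1 and 2, if $\log N=o(\sqrt n)$, one quadratic-form permutation test of level $\alpha$ has power at least $\max_j\beta_{\phi_j}(G)-o(1)$, uniformly in $G\in\mathcal G$.*

The condition on $N$ is sharp, as we show in Section B.8.

**Theorem 8.** *Let $n_1=n_2$, $p=n+1$ and $\Omega=Be_1e_1^\top$, where $e_1$ is the first coordinate vector. For all $a,B>0$ and $\alpha\in(0,1)$ there is $\epsilon>0$ with the following property. For all large even $n$, there are $N\le e^{a\sqrt n}$ permutation tests of level $\alpha$ such that every test $\psi$ with type I error at most $\alpha$ on the Gaussian members of $\mathcal G$ satisfies*
$$\beta_\psi(G)\le\max_j\beta_{\phi_j}(G)-\epsilon$$
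*for some Gaussian member $G$.*

## 4 Conclusion

For local Gaussian mean shifts, the quadratic form found in Gaussian Bayes factors persists for every prior on the normal mixtures (3), in every dimension. The search for a powerful test thus reduces to the construction of features from the unlabeled sample. Competing tests can be compared on the same data at no asymptotic cost, as long as there are $e^{o(\sqrt n)}$ of them.

Several limits remain. Power is averaged over a specified signal law, and the two groups share one error law. Densities with jumps, such as the exponential errors simulated by He, Xu and Zhou, lie outside (3). Theorem 4 is an existence statement, and the posterior means in Theorem 5 may be hard to compute. The rates of convergence are not claimed to be optimal and give no power guarantee in very small samples, although the level is exact for every $n$.

## Appendix A Assumptions and useful results

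### A.1 Assumptions

The constants $\lambda_0$ and $B$ are fixed, while $p$, $\Omega$ and the prior may vary with $n$. For a matrix, $\|\cdot\|$ is the operator norm.

1. $\lambda_0\le n_1/n\le1-\lambda_0$, where $\lambda_0>0$.
2. Under $H_1$, $\xi\sim N_p(0,\Omega)$. The error law satisfies (3).
3. $\|\int\Omega^{1/2}\Sigma^{-1}\Omega^{1/2}\,dG\|\le\varepsilon_n$ for a given sequence $\varepsilon_n\to0$.

### A.2 Useful results

For a symmetric matrix $A$ with zero diagonal, put
$$T_A(u)=\tfrac n2\,d(u)^\top Ad(u),\qquad \mathcal E_A(u)=\exp\{T_A(u)-\|A\|_F^2/4\}.$$

**Lemma 9** (de Jong 1987; Hanson–Wright inequality, Rudelson and Vershynin 2013). *Suppose Assumption 1 holds, the labels are Bernoulli, $\|A\|_F=O(1)$ and $\|A\|\to0$. Then the Lévy distance between the law of $T_A$ and $N(0,\|A\|_F^2/2)$ tends to zero, and $Ee^{sT_A}=O(1)$ for each fixed $s$.*

Applied to $A+A'$ for two such sequences, this gives
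$$E_u\,\mathcal E_A\mathcal E_{A'}=\exp\{\operatorname{tr}(AA')/2\}+o(1).\tag{A1}$$

**Lemma 10** (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). *For any array $r_{lj}\in[0,1]$, the weights of Section 3.3 satisfy*
$$\textstyle\sum_{l,j}w_{lj}r_{lj}\ge\max_j\sum_lr_{lj}-\sqrt{(m/2)\log N}.$$

**Lemma 11** (Hájek 1961). *Let $n_1=n_2$ and let $v$ be uniform on $\mathcal U$. If $n^{-1}\sum_i(r_i-\bar r)^2\to s^2>0$ and $\max_i|r_i|=o(\sqrt n)$, then $d(v)^\top r\to N(0,s^2)$ in distribution.*

## Appendix B Proofs

### B.1 Likelihood ratios given the mixture components

Let $\theta$ consist of $G$ and the i.i.d. draws $(a_i,\Sigma_i)\sim G$, $i\le n$. Given $\theta$, the rows of $Z$ are independent $N_p(a_i,\Sigma_i)$. Put
$$K_i=\Omega^{1/2}\Sigma_i^{-1}\Omega^{1/2},\qquad S_i=\Omega^{1/2}\Sigma_i^{-1}(X_i-a_i),$$
$$S_d=\sum_id_iS_i,\qquad K_{dh}=\sum_id_ih_iK_i .$$
Under $H_0$ and given $\theta$, the $S_i$ are independent $N_p(0,K_i)$.

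Call $\theta$ *regular* if $\sum_i\|K_i\|_F^2\le2B^2n$. By (3) and Chebyshev's inequality, this fails with probability at most $1/n$.

Let $D$ be a flat vector $d$ or a pair $(d,h)$ of flat vectors. Let $\ell_D$ be the analogue of $L_D$ with $\theta$ known, so that $L_D=E_0(\ell_D\mid X)$. Let $S_D$ be $S_d$, or the stacked vector $(S_d,S_h)$. Its covariance $K_D$ is $K_{dd}$, or the matrix with blocks $K_{dd},K_{dh},K_{hh}$. Integrating over a standard normal vector $g$ gives
$$\ell_D=E_g\exp(g^\top S_D-\tfrac12g^\top K_Dg)=\prod_l(1+\kappa_l)^{-1/2}\exp\Big\{\frac{\kappa_l\,z_l^2}{2(1+\kappa_l)}\Big\},\tag{B1}$$
where the $\kappa_l$ are the eigenvalues of $K_D$ and the $z_l$ are i.i.d. $N(0,1)$ under $H_0$. For regular $\theta$ we have $\|K_D\|_F\le C$.

We couple a uniform $u\in\mathcal U$ with Bernoulli labels $u^*$. Draw $n_1^*\sim\mathrm{Bin}(n,\lambda)$, and flip $|n_1^*-n_1|$ randomly chosen zeros, or ones, of $u$ so that the sum becomes $n_1^*$. By exchangeability $u^*$ has i.i.d. entries, and $\Pr(u_i\ne u_i^*)\le n^{-1/2}$.

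**Lemma 12.** *Fix a regular $\theta$, and take expectations under $H_0$.*

*(a) $E\ell_D^{1+\gamma}\le C$, and $E\ell_D^{-s}\le C_s$ for every $s>0$.*

*(b) $E(\ell_{d(u)}^{1/2}-\ell_{d(u^*)}^{1/2})^2\le Cn^{-1/2}$.*

*(c) Let $h$ be as in Lemma 1, or let $h=d(v)$ with $v$ uniform on $\mathcal U$. Then $E|E_h\ell_h-1|\le Cn^{-1/2}$.*

*Proof.* (a) Suppose $x\kappa_l\ge-1/2$ for all $l$. Since $|\log(1+y)-y|\le y^2$ for $y\ge-1/2$, (B1) gives
$$E\ell_D^{1-x}=\prod_l(1+\kappa_l)^{x/2}(1+x\kappa_l)^{-1/2}\le\exp\{(|x|+x^2)\|K_D\|_F^2/2\}.$$
Take $x=-\gamma$ with $\gamma$ small, and $x=1+s$.

(b) After standardizing the rows, $Z+d\xi^\top$ has law $N(0,I+M_d)$, where $M_d\succeq0$ has blocks $d_id_j\Sigma_i^{-1/2}\Omega\Sigma_j^{-1/2}$. The squared Hellinger distance between two such laws is at most the sum of the two Kullback–Leibler divergences. With $M=M_d-M_h$, that sum is
$$\tfrac12\operatorname{tr}\{M(I+M_h)^{-1}M(I+M_d)^{-1}\}\le\tfrac12\|M\|_F^2=\tfrac12\sum_{i,j}(d_id_j-h_ih_j)^2\operatorname{tr}(K_iK_j).$$
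For $d=d(u)$ and $h=d(u^*)$, the coupling gives
$$E(d_id_j-h_ih_j)^2\le Cn^{-5/2}.\tag{B2}$$
The traces are nonnegative and sum to $\|\sum_iK_i\|_F^2\le2B^2n^2$, which proves (b).

(c) Let $h'$ be an independent copy of $h$. If $\|K_{hh'}\|_F\le1/2$, then by (B1)
$$E(\ell_h\ell_{h'}\mid h,h')=E\exp(g^\top K_{hh'}g')=\det(I-K_{hh'}^2)^{-1/2}\le1+\|K_{hh'}\|_F^2 .$$
In both cases $h'$ is centered with covariance at most $(C/n)I$. Hence $E\|K_{hh'}\|_F^2\le(C/n)\sum_iEh_i^2\|K_i\|_F^2\le C/n$.

For independent entries, fix $h$. Changing $h_i'$ changes $\|K_{hh'}\|_F$ by at most $8\|K_i\|_F/n_0$, and the squares of these bounds sum to at most $C/n$. McDiarmid's inequality gives
$$\Pr(\|K_{hh'}\|_F>1/2)\le Ce^{-2cn}.$$
The same bound, with a smaller $c$, holds for uniform labels. Indeed, these are Bernoulli labels conditioned on an event of probability at least $1/(n+1)$.

Put $\bar\ell=E_h\min(\ell_h,e^{cn})$. The bounds above give $E\bar\ell^2\le1+C/n+Ce^{-cn}$. By (a), $1-E\bar\ell=E|E_h\ell_h-\bar\ell|\le Ce^{-\gamma cn}$. Thus $E(\bar\ell-1)^2\le C/n$, and (c) follows. ∎

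Let $Q_D$ be the law with $P$-density $L_D$. Write $\tilde P,\tilde Q_D,\tilde L_D$ for the versions conditioned on $\theta$ being regular, and $\tilde E$ for expectation under $\tilde P$. By Jensen's inequality, parts (a) and (b) also hold for $\tilde L_D$ under $\tilde P$. In particular, $\log\tilde L_D$ has bounded moments of every order.

The conditioning has little effect:
$$\tilde E\min\{1,|\log L_D-\log\tilde L_D|\}\le Cn^{-1/2}.\tag{B3}$$
To see this, write $L_D/\tilde L_D=(dQ_D/d\tilde Q_D)/(dP/d\tilde P)$. Each pair of laws is within $1/n$ in total variation, and $\min(1,|\log x|)\le2|x-1|$. Thus $\min\{1,|\log(dP/d\tilde P)|\}$ has $\tilde P$-mean at most $4/n$, and $w=\min\{1,|\log(dQ_D/d\tilde Q_D)|\}$ has $\tilde Q_D$-mean at most $4/n$. Finally, $(\tilde Ew)^2\le\tilde E(w^2\tilde L_D)\,\tilde E\tilde L_D^{-1}\le C/n$.

### B.2 Proof of Lemma 1

The argument is related in spirit to decorrelation by side information (Montanari 2008) and to sample amplification (Axelrod et al. 2020).

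Let $Z\sim\tilde P$, let $b$ be an independent fair bit, and put
$$Y=Z+b\,d\xi^\top,\qquad Y'=Y+h\xi'^\top .$$
By Lemma 12(c), the laws of $Z+h\xi'^\top$ and $Z$ are within $Cn^{-1/2}$ in total variation. The same is therefore true of $(b,Y')$ and $(b,Y)$.

Abbreviate $x=\tilde L_d$, $y=\tilde L_h$ and $z=\tilde L_{d,h}$. Then $E(b\mid Y)=w(Y)$ with $w=x/(1+x)$. Likewise $w'=E(b\mid Y',h)$ is $z/(y+z)$ evaluated at $Y'$.

The pair $(Y',h)$ is a randomized function of $Y$, so $E(b-w')^2\ge E\{b-w(Y)\}^2$. Hence
$$
\begin{aligned}
E\{w'-w(Y')\}^2&=E\{b-w(Y')\}^2-E(b-w')^2\\
&\le E\{b-w(Y')\}^2-E\{b-w(Y)\}^2\le Cn^{-1/2}.
\end{aligned}
$$
Given $h$, the $\tilde P$-density of $Y'$ is $(y+z)/2$. The left side therefore equals $\tilde EJ$, where
$$J=\frac{(z-xy)^2}{2(y+z)(1+x)^2}.$$

Let $\Delta=\log(z/xy)$. Since $|\log r|\le|r-1|/\sqrt r$, we have $\Delta^2\le JW$ with
$$W=2(y^{-1}+z^{-1})(x^{-1}+2+x).$$
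The last factor has bounded mean and the first has bounded fourth moment, so $\tilde EW^{4/5}\le C$ by Hölder's inequality. A second application gives
$$\tilde E\Delta^2\le\tilde E\{(JW)^{2/5}|\Delta|^{6/5}\}\le(\tilde EJ)^{2/5}(\tilde EW^{4/5})^{1/2}(\tilde E\Delta^{12})^{1/10}\le Cn^{-1/5}.\tag{B4}$$
The lemma follows from (B3), (B4) and the closeness of $P$ and $\tilde P$. ∎

### B.3 Proof of Lemma 2

Let $\chi(s)=(s-\lambda)/\sqrt{\lambda(1-\lambda)}$. For each coordinate put
$$y_i=\frac{\chi(u_i)-\chi(v_i)}2,\qquad z_i=E\{\chi(u_i)\mid 1_{\{u_i=v_i\}}\},\qquad x_i=\frac{\chi(u_i)+\chi(v_i)}2-z_i .$$
Then $\chi(u_i)=x_i+y_i+z_i$ and $\chi(v_i)=x_i-y_i+z_i$.

The variable $x_i$ vanishes when $u_i\ne v_i$ and is centered on $\{u_i=v_i\}$. The variable $y_i$ changes sign when $u_i$ and $v_i$ are exchanged. Therefore
$$E(x_i\mid u_i-v_i)=0,\qquad E(y_i\mid u_i+v_i)=0.\tag{B5}$$
It follows that $1,x_i,y_i,z_i$ are orthogonal. Direct calculation gives
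$$Ey_i^2=Ex_i^2+Ez_i^2=\frac12,\qquad Ex_i^2=\frac{\lambda(1-\lambda)}{\lambda^2+(1-\lambda)^2}\ge\lambda(1-\lambda).$$

Expand $f(u)=\sum_S\hat f(S)\prod_{i\in S}\chi(u_i)$. A *word* on $S$ is a product with one factor $x_i$, $y_i$ or $z_i$ for each $i\in S$. In $f(u)+f(v)$, every word on $S$ with an even number of $y$'s has coefficient $2\hat f(S)$, and the other words cancel. Distinct words are orthogonal. By (B5), a word containing both an $x$ and a $y$ is orthogonal to $g_1(u+v)+g_2(u-v)$.

The squared norm of a word is its probability when the letters are drawn independently with probabilities $Ex_1^2$, $1/2$ and $Ez_1^2$. For $|S|\ge3$, consider the words that begin with an $x$ and contain a positive even number of $y$'s. Their total probability is
$$Ex_1^2\,(1/2-2^{1-|S|})\ge\lambda(1-\lambda)/4 .$$
By Bessel's inequality, the right side of the lemma is at least $\lambda(1-\lambda)\sum_{|S|\ge3}\hat f(S)^2$. ∎

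### B.4 Proof of Theorem 3

Put $f(u)=\log\tilde L_{d(u)}(X)$ on $\{0,1\}^n$. Let $u^*,v^*$ be independent Bernoulli labels, and let $d^\pm=\{d(u^*)\pm d(v^*)\}/\sqrt2$. The vectors $(\xi\pm\xi')/\sqrt2$ are independent $N_p(0,\Omega)$, so
$$\tilde L_{d(u^*),d(v^*)}=\tilde L_{d^+,d^-}.$$
Given $u^*$, (B4) applies to the left side. Given $u^*+v^*$, the vector $d^+$ is fixed and $d^-$ has independent centered entries, so (B4) also applies to the right side. Subtracting,
$$\tilde E\{f(u^*)+f(v^*)-\log\tilde L_{d^+}-\log\tilde L_{d^-}\}^2\le Cn^{-1/5}.$$
Lemma 2, applied for each $X$, now gives $\tilde E\{f(u^*)-f_{\le2}(u^*)\}^2\le Cn^{-1/5}$.

We return to $u\in\mathcal U$ through the coupling. We have $(\log x-\log y)^2\le4(\sqrt x-\sqrt y)^2/\sqrt{xy}$. Lemma 12(a,b) and the Hölder step of (B4) then give $\tilde E\{f(u)-f(u^*)\}^2\le Cn^{-1/5}$.

Set $q(u)=E\{f_{\le2}(u^*)\mid u,X\}$. By Jensen's inequality,
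$$\tilde E\{f(u)-q(u)\}^2\le Cn^{-1/5}.\tag{B6}$$
The law of $(u_i^*,u_j^*)$ given $u$ depends only on $(u_i,u_j)$. Hence $q$ has degree at most two in $d=d(u)$.

On $\mathcal U$, constants are multiples of $\sum_id_i^2$. If $\lambda\ne1/2$, each $d_i$ is an affine function of $d_i^2$. If $\lambda=1/2$, then $f$ is even in $d$, and replacing $q$ by its even part preserves (B6). In either case $q=d^\top A(X)d$.

The bound under $H_0$ follows from (B3) and (B6). For the bound under $H_1$, Lemma 12(a) and Hölder's inequality show that any $w(X,u)\in[0,1]$ has mean at most $n^{-1}+C(\tilde Ew)^{\gamma/(1+\gamma)}$ under $H_1$. ∎

### B.5 Proof of Theorem 4

First fix a finitely supported prior $\pi$. Let $\psi_\pi$ reject for large values of $q$ in (B6), at conditional level $\alpha_\phi(X)$.

The function $\Lambda=\min(e^q,M)$ is nondecreasing in $q$. By the Neyman–Pearson argument, $\sum_{u\in\mathcal U}(\phi-\psi_\pi)\Lambda\le0$ for every $X$. The map $s\mapsto\min(e^s,M)$ is $M$-Lipschitz, so Lemma 12(a) and (B6) give
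$$\int(\beta_\phi-\beta_{\psi_\pi})\,d\pi\le\frac2n+\tilde E|e^f-\Lambda|\le\frac2n+CM^{-\gamma}+CMn^{-1/10}.$$
With $M=n^{1/20}$, this is at most $\delta_n=Cn^{-c}$, whatever $\pi$ is.

It remains to remove the prior. Since $\mathcal U$ is finite, quadratic forms induce finitely many orderings of it, ties included. Let $\psi_1,\dots,\psi_R$ be the corresponding tests at conditional level $\alpha_\phi(X)$.

Consider the quadratic-form tests $\psi_w=\sum_rw_r(X)\psi_r$, where $w$ is a measurable map into the probability simplex. These maps form a convex, weak-star compact subset of $L^\infty(\mathbb R^{n\times p})^R$. Since $X$ has a Lebesgue density under each $G$, the power $\beta_{\psi_w}(G)$ is affine and weak-star continuous in $w$.

Every $\psi_\pi$ is of this form. For any finite subset of $\mathcal G$, the minimax theorem therefore gives a $w$ with $\beta_{\psi_w}\ge\beta_\phi-\delta_n$ on that subset. Each of these constraints defines a closed set of $w$. By compactness, one $w$ satisfies them for all $G\in\mathcal G$. ∎

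### B.6 Proof of Theorem 5

We allow any sequence of joint priors on $(G,t)\in\mathcal G_0\times[0,1]$, and include $t$ in $\theta$. Write $\langle\cdot\rangle$ for the posterior mean given $X$ under $H_0$. The Bayes factor is then $\langle\ell_{\sqrt t\,d(u)}\rangle$. We show that it is uniformly integrable under $H_0$ and that
$$\langle\ell_{\sqrt t\,d(u)}\rangle=\langle\exp(tT-t^2\sigma^2/2)\rangle+o_P(1).\tag{B7}$$
In Steps 1–4, $u$ and $v$ are independent Bernoulli labels.

*Step 1: the score matrix.* Let $A_\theta$ have zero diagonal and off-diagonal entries $S_i^\top S_j/n$. Given $(G,X)$, the $S_i$ are independent with means $-\Omega^{1/2}\nabla\log f_G(X_i)$. Hence $\langle A_\theta\rangle=\Gamma/n$, with $\Gamma_{ii}=0$.

Given $G$, the $S_i$ are i.i.d. and centered, with covariance $\bar K=E(K_1\mid G)$. Also $E(S_1^\top S_2)^4\le9E\{\operatorname{tr}(K_1K_2)\}^2\le9B^4$. The variance bound for U-statistics gives
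$$\|A_\theta\|_F^2=\|\bar K\|_F^2+o_P(1).$$
In $\operatorname{tr}A_\theta^4$, each term with four distinct indices has conditional mean $n^{-4}\operatorname{tr}\bar K^4$, and there are at most $2n^3$ other nonzero terms. Thus
$$E\operatorname{tr}A_\theta^4\le\varepsilon_n^2B^2+18B^4/n\to0 .$$

Let $A=A_\theta$ if $\|A_\theta\|_F\le2B$ and $\|A_\theta\|\le\varepsilon_n'$, and let $A=0$ otherwise. If $\varepsilon'_n\to0$ slowly enough, then $A=A_\theta$ with probability tending to one. By the Cauchy–Schwarz inequality, $\hat A=\langle A\rangle$ satisfies $E\|\hat A-\Gamma/n\|_F\to0$. Lemma 9 and (A1) hold uniformly over the possible values of $tA$ and $t\hat A$.

*Step 2: expansion given $\theta$.* Expanding (B1) in the eigenvalues gives
$$\log\ell_D=\tfrac12(\|S_D\|^2-\operatorname{tr}K_D)-\tfrac14\|K_D\|_F^2+O_P\{\|K_D\|(1+\|K_D\|_F^2)\}.$$
For flat $d,h$ we have $E\|K_{dh}-(d^\top h)\bar K\|_F^2\le C/n$. The diagonal terms $\sum_id_i^2(\|S_i\|^2-\operatorname{tr}K_i)$ have mean square at most $C/n$. The Gram matrix of $d(u),d(v)$ tends to $I_2$ in probability. With Step 1, these facts give
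$$\ell_{\sqrt t\,d(u)}-\mathcal E_{tA}(u)\to0,\qquad \ell_{d(u),d(v)}-\mathcal E_A(u)\mathcal E_A(v)\to0\tag{B8}$$
in probability. The first statement also holds with $1$ in place of $t$.

The convergence holds in $L^1$ as well. The likelihood ratios are nonnegative with mean one, and by Lemma 9 their approximations are uniformly integrable with means tending to one.

*Step 3: two posterior draws.* By Lemma 1 and (B8), the posterior covariance
$$\mathcal C(u,v)=\langle\mathcal E_A(u)\mathcal E_A(v)\rangle-\langle\mathcal E_A(u)\rangle\langle\mathcal E_A(v)\rangle$$
tends to zero in probability. Its fourth moment is bounded by Lemma 9, so it tends to zero in $L^2$.

Let $(A,t)$ and $(A',t')$ be independent posterior draws. The posterior variance of $E_u\mathcal E_A\mathcal E_{A'}$ is
$$E_{u,v}\big\{\mathcal C(u,v)^2+2\,\mathcal C(u,v)\langle\mathcal E_A(u)\rangle\langle\mathcal E_A(v)\rangle\big\},$$
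which tends to zero in $L^1$. By (A1), the posterior variance of the bounded variable $\operatorname{tr}(AA')$ also tends to zero. Its posterior mean is $\|\hat A\|_F^2$, so
$$\operatorname{tr}(AA')-\|\hat A\|_F^2\to0,\qquad\operatorname{tr}(A\hat A)-\|\hat A\|_F^2\to0$$
in $L^2$. The second statement follows from the first by averaging over $A'$.

*Step 4: replacing $A$ by $\hat A$.* By (A1) and Step 3,
$$E_u\langle\mathcal E_{tA}-\mathcal E_{t\hat A}\rangle^2=\big\langle e^{tt'\operatorname{tr}(AA')/2}-2e^{tt'\operatorname{tr}(A\hat A)/2}+e^{tt'\|\hat A\|_F^2/2}\big\rangle+o(1)\to0$$
in $L^1$. With (B8), the Bayes factor is within $o(1)$ in $L^1$ of the uniformly integrable variable $\langle\mathcal E_{t\hat A}\rangle$. Replacing $\hat A$ by $\Gamma/n$ proves (B7) for Bernoulli labels.

*Step 5: fixed group sizes.* Use the coupling $(u,u^*)$. Lemma 12(b), applied with $t\Omega$, shows that the two Bayes factors differ by $o(1)$ in $L^1$; irregular $\theta$ contribute at most $2/n$. The variables $S_i^\top S_j$, $i<j$, are orthogonal with second moments at most $B^2$. By (B2) and Jensen's inequality, $E_0\{T(u)-T(u^*)\}^2\le Cn^{-1/2}$. This proves (B7) and uniform integrability on $\mathcal U$. It also shows that the permutation law of $T$ is asymptotically $N(0,\sigma^2)$ in probability.

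Part 1 is (B7) with $t$ nonrandom.

The leading term of (B7) is nondecreasing in $T$. The truncation argument of Section B.5 shows that the test based on $T$ is within $o(1)$ of the best average power among tests with the same conditional level. The sequence of priors on $(G,t)$ was arbitrary, so this error is uniform over priors. The minimax argument of Section B.5 then gives part 3.

For the power in part 2, let $\zeta\sim N(0,1)$. Where $\sigma$ is bounded away from zero, the normal limit and (B7) give the conditional contribution
$$E\{1_{\{\zeta>z_{1-\alpha}\}}e^{t\sigma\zeta-t^2\sigma^2/2}\}=\Phi(t\sigma-z_{1-\alpha}).$$
Where $\sigma$ is small, the Bayes factor is close to one, so the contribution and this expression are both close to $\alpha$. Uniform integrability completes the proof. ∎

### B.7 Proof of Theorem 6

Given $X$, neither $X^+$ nor the weights involve $u$. Averaging $\psi$ over $u\in\mathcal U$ therefore gives $\alpha$.

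Under $H_1$, the pairs $(u,\xi),(v_1,\xi_1),\dots,(v_m,\xi_m)$ are i.i.d. and independent of $Z$, and $X^+$ is symmetric in them. Exchanging $(u,\xi)$ with $(v_l,\xi_l)$ leaves $X^+$ and $w_{l1},\dots,w_{lN}$ unchanged. Hence
$$E\{w_{lj}\phi_j(X^+,u)\}=E(w_{lj}r_{lj}),\qquad Er_{lj}=E\phi_j(X^+,u).$$
Lemma 10 now gives
$$\beta_\psi(F)\ge\max_jE\phi_j(X^+,u)-\sqrt{\log N/(2m)}.$$

Convolution does not increase total variation distance. By the triangle inequality, the laws of $Z+\sum_ld(v_l)\xi_l^\top$ and $Z$ are within $m\eta(F)$. The same then holds for $(X^+,u)$ and $(X,u)$, which proves the power bound.

In case 1, Lemma 12(c) gives $\eta(F)\le n^{-1}+Cn^{-1/2}$.

In case 2 it suffices, again by convolution, to take $F=N_p(0,\Sigma)$. Let $W=\xi^\top\Sigma^{-1}\xi'$ and $\rho=d(v_1)^\top d(v_2)$. The $\chi^2$ divergence of the law of $X$ under $H_1$ from its law under $H_0$ is $Ee^{\rho W}-1$. We have $|\rho|\le1$, $E\rho=0$ and $E\rho^2=1/(n-1)$. Since $e^{\rho W}\le1+\rho W+\rho^2e^{|W|}$, the divergence is at most $B/(n-1)$. Thus $\eta(F)\le Cn^{-1/2}$. ∎

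### B.8 Proof of Theorem 8

We use random coding near capacity (Polyanskiy et al. 2010) and the approximation of output laws by random codes (Han and Verdú 1993).

*The model.* For $b\in\mathbb R^n$, let $F_b$ be the law of $(w^\top b+g_1,\,w)$, where $w\sim N_n(0,I)$ and $g_1\sim N(0,1)$ are independent. It is Gaussian with $(\Sigma^{-1})_{11}=1$, so it satisfies (3). Write $X=(y,W)$ and $d=d(u)$. Then
$$y=y_0+\zeta d,\qquad y_0=Wb+g,\qquad g\sim N_n(0,I),$$
with $\zeta=0$ under $H_0$ and $\zeta\sim N(0,B)$ under $H_1$.

If $b\sim N_n(0,I/n)$, then given $W$ we have $y_0\sim N_n(0,V)$, where $V=I+WW^\top/n$. Let $P_*$ and $Q_*$ be the resulting laws of $(X,u)$ under $H_0$ and $H_1$. Define
$$\imath(b,y)=\tfrac12\log\det V+\tfrac12y^\top V^{-1}y-\tfrac12\|y-Wb\|^2 .$$
This is the log ratio of the densities of $N_n(Wb,I)$ and $N_n(0,V)$. Hence $E_be^{\imath(b,y)}=1$ for every $(y,W)$.

*The law of $\imath$.* By the Marchenko–Pastur law, $n^{-1}\operatorname{tr}V^{-1}\to\omega\in(0,1)$ in probability. By orthogonal invariance, $d^\top V^{-1}d\to\omega$ as well. The gradient of $\log\det V$ in $W$ has squared norm $4n^{-1}\operatorname{tr}\{V^{-2}(V-I)\}\le1$, so its variance is at most one by the Gaussian Poincaré inequality.

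Given $W$, use an eigenbasis of $V$. The variable $\frac12(y_0^\top V^{-1}y_0-\|g\|^2)$ is then a sum of $n$ independent centered terms with bounded fourth moments and total variance $n-\operatorname{tr}V^{-1}$. With $I_n^*=\frac12E\log\det V$, Lyapunov's theorem gives
$$\frac{\imath(b,y_0)-I_n^*}{\sqrt{(1-\omega)n}}\to N(0,1).\tag{B9}$$

Given $(W,u)$, the variable $\imath(b,y_0)$ is a constant plus a quadratic form of bounded operator norm in a standard normal vector. Resampling a two-dimensional projection of that vector changes it by $O_P(1)$. The left side of (B9) is therefore asymptotically independent of $(d^\top g,\,d^\top V^{-1}y_0,\,\zeta)$. Also $\imath(b,y)=\imath(b,y_0)+O_P(1)$.

*The candidates.* Fix $s>0$, and put
$$N=\lfloor e^{a\sqrt n}\rfloor,\qquad M=\lceil\exp\{I_n^*+s\sqrt{(1-\omega)n}\}\rceil,\qquad s'=s+a/\sqrt{1-\omega}.$$
Draw a code of independent vectors $b_{jl}\sim N_n(0,I/n)$, $j\le N$, $l\le M$.

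The test $\phi_j$ is defined as follows. If exactly one $l$ has $\imath(b_{jl},y)>\log M+n^{1/4}$, set $r=y-Wb_{jl}$. Otherwise set $r=V^{-1}y$. Apply the level-$\alpha$ permutation test that rejects for large $\{d(u)^\top r\}^2$.

Suppose the error law is $F_{b_{jl}}$, and average over the code. By Markov's inequality, some other index passes the threshold with probability at most $\exp(-n^{1/4})$. By (B9), the true index passes with probability tending to $\bar\Phi(s)=1-\Phi(s)$.

Each of the two vectors $g+\zeta d$ and $V^{-1}y$ is, given $W$, a centered Gaussian vector with covariance $I$ or $V^{-1}$, plus a vector of norm $O_P(1)$. Lemma 11 thus applies in probability. The permutation laws of $d^\top r$ tend to $N(0,1)$ and $N(0,\omega)$, respectively. At the true labels, the limits are $N(0,1+B)$ and $N(0,\omega+\omega^2B)$.

By the asymptotic independence above, the expected power of $\phi_j$ at $F_{b_{jl}}$ tends to
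$$\beta_0+\bar\Phi(s)(\beta_1-\beta_0),\qquad \beta_0=2\bar\Phi\Big(\frac{z_{1-\alpha/2}}{\sqrt{1+\omega B}}\Big)<\beta_1=2\bar\Phi\Big(\frac{z_{1-\alpha/2}}{\sqrt{1+B}}\Big).\tag{B10}$$

*An arbitrary test.* For a given code, the average of the $NM$ null laws has $P_*$-density
$$\Lambda=(NM)^{-1}\sum_{j,l}e^{\imath(b_{jl},y)}.$$
Its total variation distance from $P_*$ is $\Delta=E_{P_*}(1-\Lambda)_+$. The average of the alternative laws is within $\Delta$ of $Q_*$, because the same signal is added to both.

Let $\Lambda'\le\Lambda$ keep only the terms with $\imath\le\log(NM)-n^{1/4}$. Given $(y,W)$, its variance over the code is at most $\exp(-n^{1/4})$, and its mean is at most one. By (B9), its overall mean tends to $\Phi(s')$. Thus
$$E\Delta\le\bar\Phi(s')+o(1).$$

Given $(W,u)$, testing $P_*$ against $Q_*$ reduces by sufficiency to testing $N(0,1)$ against $N(0,1+B\,d^\top V^{-1}d)$. Let $\kappa$ be the level-$\alpha$ critical value of the likelihood ratio in the limiting problem. The Neyman–Pearson lemma gives
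$$E_{Q_*}\psi-\kappa E_{P_*}\psi\le\beta_0-\kappa\alpha+o(1),$$
uniformly in $\psi$. A test with type I error at most $\alpha$ at every $F_{b_{jl}}$ has $E_{P_*}\psi\le\alpha+\Delta$. Its average power over $(j,l)$ is therefore at most
$$\beta_0+(1+\kappa)\Delta+o(1).\tag{B11}$$

In expectation over the code, the average of $\beta_{\phi_j}(F_{b_{jl}})$ exceeds (B11) by at least
$$\bar\Phi(s)(\beta_1-\beta_0)-(1+\kappa)\bar\Phi(s')-o(1).$$
Since $\bar\Phi(s')/\bar\Phi(s)\to0$ as $s\to\infty$, we can fix $s$ so that the limit equals $2\epsilon>0$. For large $n$, some code achieves a gap of at least $\epsilon$. Fix that code. Then every $\psi$ of level $\alpha$ loses at least $\epsilon$ at some $F_{b_{jl}}$. ∎
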